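\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The exact Berry--Ess\'een rate for the moment estimation of the fractional Ornstein--Uhlenbeck model with L\'evy noise under fixed step size discrete observations}
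\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the equation $\dif X_t=-\theta X_t\dif t+\dif L^H_t$, $X_0=0$, sampled $n$ times with a fixed step, where $L^H$ is the fractional process of index $H\in(0,\frac34)$ built on a centered L\'evy process $L$ of unit variance. For Brownian $L$, Tang, Li, Yang, Yi and Chen bounded the Kolmogorov distance between the normalized moment estimator of $\theta$ and its normal limit by $C\max(n^{-1/2},n^{4H-3})$. We remove the Gaussian assumption. If the stationary solution $Y$ has a finite fourth moment, the distance is at most a constant times
\[
n^{4H-3}+(\E L_1^3)^2\,n^{2H-3/2}+\E\big[Y_0^4\min(1,Y_0^2/\sqrt n)\big],
\]
and for every $L$ with jumps this is its exact order. If the fourth moment is infinite, the estimator is not $\sqrt n$-consistent. This gives a necessary and sufficient condition for the Gaussian rate to hold, and new transitions at $H=\frac14,\frac13,\frac12$. We also show that for sub-fractional Brownian noise with $H\in(\frac12,\frac34)$ the exact rate is $n^{2H-3/2}$, which corrects a rate stated earlier.
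\end{abstract}

\noindent\textbf{Keywords:} Berry--Ess\'een bound; Fractional Ornstein--Uhlenbeck process; Fractional L\'evy process; Moment estimator; Kolmogorov distance; Sub-fractional Brownian motion.

\smallskip
\noindent\textbf{AMS Subject Classification:} 62M09, 60F05, 60G22, 60G51.

\section{Introduction and main results}\label{sec1}

We study the Langevin equation
\begin{equation}\label{fou}
\dif X_t=-\theta X_t\,\dif t+\dif L^H_t,\qquad X_0=0,
\end{equation}
with an unknown drift $\theta>0$ and the fractional noise
\[
L^H_t=c_H\int_\R\big[(t-s)_+^{\alpha}-(-s)_+^{\alpha}\big]\dif L_s,\qquad
\alpha=H-\tfrac12,\qquad c_H=\frac{\sqrt{\Gamma(2H+1)\sin\pi H}}{\Gamma(H+\frac12)}.
\]
Here $H$ is known, $u_+^\alpha=u^\alpha\mathbf 1_{\{u>0\}}$, and $L$ is a two-sided L\'evy process with $\E L_1=0$, $\E L_1^2=1$ and L\'evy measure $\nu$; see \cite{BB11,Mar06}. The process $L^H$ always has the covariance $R^B$ of fractional Brownian motion (fBm), and it is an fBm when $\nu=0$. Equation \eqref{fou} is read in integrated form, with mean-square integrals. Its solution is $X_t=Y_t-e^{-\theta t}Y_0$, where $Y$ is the stationary process
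\begin{equation}\label{Y}
Y_t=\int_\R g(t-s)\,\dif L_s,\qquad
g(u)=c_H\Big(u^\alpha-\theta\int_0^ue^{-\theta(u-r)}r^\alpha\dif r\Big)\mathbf 1_{\{u>0\}}.
\end{equation}

The covariance $\rho_0(t)=\E(Y_0Y_t)$ does not depend on $L$, and $\rho_0(0)=a:=H\Gamma(2H)\theta^{-2H}$. Thus, for observations with a fixed step $h>0$, one moment estimator serves for every $L$:
\begin{equation}\label{est}
\hat\theta_n=\Big(\frac1{H\Gamma(2H)n}\sum_{j=1}^nX_{jh}^2\Big)^{-\frac1{2H}},
\end{equation}
with the value $+\infty$ if the sum vanishes. Working in the fixed step framework of Haress and Hu \cite{HH21}, Tang, Li, Yang, Yi and Chen \cite[Theorem 1.1]{TLYYC} proved that for $\nu=0$ and $H\in(0,\frac34)$,
\begin{equation}\label{old}
d_n:=d_{Kol}\big(\sqrt n(\hat\theta_n-\theta),\cN\big)\le C\eps_n,\qquad
\eps_n:=\begin{cases}n^{-1/2},&H\in(0,\frac58],\\ n^{4H-3},&H\in(\frac58,\frac34),\end{cases}
\end{equation}
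where $\cN$ is the normal limit and $d_{Kol}$ is the Kolmogorov distance.

The related quantitative results that we know also assume Gaussian noise. They include the fixed step bounds of \cite{EV19}, the high frequency bounds of \cite{DEKN22,EC26} and the expansion under continuous observation of \cite{TY24}. For L\'evy driven moving averages, Cohen and Lindner \cite[Theorem 3.5]{CL13} proved a central limit theorem for sample autocovariances, without a rate. The general Berry--Ess\'een theorems do not settle the present case. The theorem of \cite{BPT20} concerns bounded smooth functions of a moving average, and the bounds of \cite{PS20} for quadratic forms involve the fourth moment of the form. Jirak's theorem \cite{Jir26} covers squares of linear processes whose coefficients are $O(j^{-\gamma})$ with $\gamma>\frac32$, whereas $g(u)$ decays like $u^{H-3/2}$ for all $H\ne\frac12$.

Our first result determines the order of $d_n$ for every noise with jumps. Let $m_p=\int x^p\nu(\dif x)$ for $p=3,4$, so that $m_3=\E L_1^3$. The only assumption is
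\begin{equation}\label{four}
\E Y_0^4<\infty,\qquad\text{that is,}\qquad \nu=0\quad\text{or}\quad\big(m_4<\infty\text{ and }H>\tfrac14\big).
\end{equation}
The limit is then $\cN\sim N(0,\sigma_1^2)$, where
\begin{equation}\label{sigma}
\sigma_1^2=\frac{\theta^2\sigma_B^2}{4H^2a^2},\qquad
\sigma_B^2=2\sum_{j\in\Z}\rho_0^2(jh)+m_4\int_0^h\Big(\sum_{j\ge0}g^2(u+jh)\Big)^2\dif u .
\end{equation}
The quantity $\sigma_B^2$ is the variance found in \cite{CL13}; its last term is omitted if $\nu=0$.

\begin{theorem}\label{th1}
Let $H\in(0,\frac34)$ and $\theta,h>0$, and assume \eqref{four}. Put
\begin{equation}\label{delta}
\delta_n=n^{4H-3}+m_3^2\,n^{2H-\frac32}+\E\Big[Y_0^4\Big(1\wedge\frac{Y_0^2}{\sqrt n}\Big)\Big].
\end{equation}
There is a constant $C$, depending only on $\theta,H,h$ and the law of $L$, such that
\[
d_{Kol}\big(\sqrt n(\hat\theta_n-\theta),\cN\big)\le C\delta_n .
\]
If $H\ge\frac14$, which is automatic when $\nu\neq0$, there is also a constant $c>0$ such that for all large $n$,
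\[
d_{Kol}\big(\sqrt n(\hat\theta_n-\theta),\cN\big)\ge c\,\delta_n .
\]
\end{theorem}

\begin{remark}
For $\nu=0$ the order of $\delta_n$ is $\eps_n$, so Theorem~\ref{th1} contains \eqref{old}. No Gaussian component, density or Cram\'er condition is required of $L$. The three terms of \eqref{delta} come from the convergence of the variance, from the interaction of skewness with long memory, and from the tails. The last one is the classical truncated moment bound for independent copies of $Y_0^2$; see \cite[Chapter V]{Pet75}. We make no claim about a lower bound when $\nu=0$ and $H<\frac14$.
\end{remark}

We write $u_n\asymp v_n$ if $cv_n\le u_n\le Cv_n$ for all large $n$.

\begin{corollary}\label{cor}
Let $\nu\ne0$, $m_4<\infty$ and $H\in(\frac14,\frac34)$.

\noindent{\rm(i)} If $\E L_1^6<\infty$, then
\[
d_n\asymp\begin{cases}
n^{-\frac{4H-1}{2-4H}},&H\in(\frac14,\frac13),\\
n^{-1/2}\log n,&H=\frac13,\\
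n^{-1/2},&H\in(\frac13,\frac12],\text{ or }H\in(\frac12,\frac58]\text{ and }m_3=0,\\
n^{4H-3},&H\in(\frac58,\frac34)\text{ and }m_3=0,\\
n^{2H-3/2},&H\in(\frac12,\frac34)\text{ and }m_3\ne0.
\end{cases}
\]
In the last case,
\begin{equation}\label{skewconst}
\lim_{n\to\infty}n^{\frac32-2H}d_n=\frac{m_3^2a^2c_H^2h^{2H-3}}{2H\theta^2\sigma_B^3\sqrt{2\pi}}.
\end{equation}

\noindent{\rm(ii)} The bound $d_n=O(\eps_n)$ of \eqref{old} holds if and only if all of the following hold:
\begin{itemize}
\item $H>\frac13$;
\item $m_3=0$ if $H>\frac12$;
\item $\E L_1^6<\infty$ if $H\le\frac58$, and $\int_{|x|>r}x^4\nu(\dif x)=O(r^{16H-12})$ as $r\to\infty$ if $H>\frac58$.
\end{itemize}
\end{corollary}

The moment assumption cannot be weakened.

\begin{theorem}\label{th2}
If $H\in(0,\frac34)$ and $\E Y_0^4=\infty$, then $\sqrt n\,|\hat\theta_n-\theta|\to\infty$ in probability. In particular, this happens whenever $L$ has jumps and $H\le\frac14$.
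\end{theorem}

Our second aim concerns the other extension of \eqref{old} considered in \cite{TLYYC}, namely the model
\begin{equation}\label{ou2}
\dif Z_t=-\theta Z_t\,\dif t+\dif G_t,\qquad Z_0=0,
\end{equation}
with a Gaussian noise $G$. We use the hypotheses $(H_1)$--$(H_3)$ of that paper, which go back to \cite{CZ21}, in integrated form.

\begin{hyp}\label{hyp}
The process $G$ is centered Gaussian, and
\[
\E(G_sG_t)=R^B(s,t)+\int_0^s\!\!\int_0^t\Psi(u,v)\,\dif v\,\dif u,\qquad |\Psi(u,v)|\le C(uv)^{H-1}.
\]
\end{hyp}

An example is the sub-fractional Brownian motion. Its covariance is $s^{2H}+t^{2H}-\frac12((s+t)^{2H}+|t-s|^{2H})$, so that $\Psi(u,v)=-H(2H-1)(u+v)^{2H-2}$.

\begin{theorem}\label{th3}
Assume Hypothesis~\ref{hyp} with $H\in(\frac12,\frac34)$. Let $\tilde\theta_n$ be \eqref{est} with $Z$ in place of $X$, and take $\nu=0$ in \eqref{sigma}. Then
\begin{equation}\label{gen}
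d_{Kol}\big(\sqrt n(\tilde\theta_n-\theta),\cN\big)
=\frac{\big|\sum_{j=1}^n(\E Z_{jh}^2-a)\big|}{\sigma_B\sqrt{2\pi n}}+O(\eps_n)=O\big(n^{2H-\frac32}\big).
\end{equation}
For the sub-fractional Brownian motion,
\begin{equation}\label{sub}
\lim_{n\to\infty}n^{\frac32-2H}d_{Kol}\big(\sqrt n(\tilde\theta_n-\theta),\cN\big)=\frac{H(2h)^{2H-2}}{\theta^2\sigma_B\sqrt{2\pi}}>0 .
\end{equation}
\end{theorem}

\begin{remark}
Theorem 1.9 and Corollary 1.10 of the preprint \cite{TLYYC} state the faster rate $\eps_n$ for a class of noises that contains the sub-fractional Brownian motion. By \eqref{sub}, that rate is not correct for $H>\frac12$, because the bias of the sample second moment dominates. This does not affect \eqref{old}. Under continuous observation, an upper bound with the exponent $2H-\frac32$ appears in \cite{CZ21}.
\end{remark}

The proof of \eqref{old} rests on the optimal fourth moment theorem for Wiener chaos. Under \eqref{four} the sample second moment need not even have a third moment, so we argue differently. We derive a differential equation for its characteristic function, as in Tikhomirov's method \cite{Tik80}. The error terms are controlled by G\"otze's symmetrization \cite{Got79} and by splitting the sample into independent parts, a device familiar from \cite{BG96}. Here infinite divisibility supplies the independent parts despite the long memory. The lower bound follows the leading term approach of Hall \cite{Hal82}.

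Section~\ref{sec2} collects the tools. Section~\ref{sec3} proves Theorem~\ref{th1} and Corollary~\ref{cor}, and Section~\ref{sec4} proves Theorems~\ref{th2} and~\ref{th3}. Three elementary lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec2}

Constants $c,C>0$ may change from line to line and never depend on $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\|\cdot\|$ for the operator norm. Put $\omega(x)=e^{ix}-1-ix$.

For $\mathbf f\in L^2(\R;\R^n)$, the vector $\X=\int\mathbf f\,\dif L$ is centered and infinitely divisible:
\begin{equation}\label{LK}
\E e^{i\ip\xi\X}=\exp\Big(-\tfrac12\ip\xi{\Sigma\xi}+\int\omega(\ip\xi y)M(\dif y)\Big).
\end{equation}
Here $\Sigma$ is the covariance of the Gaussian part, and $M$ is the image of $\dif s\,\nu(\dif x)$ under $(s,x)\mapsto x\mathbf f(s)$, restricted to $\R^n\setminus\{0\}$. The covariance matrix of $\X$ is
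\begin{equation}\label{cov}
R=\int\mathbf f\,\mathbf f^{\top}\dif s=\Sigma+\int yy^\top M(\dif y).
\end{equation}
For scalar $f$ we have, with the convention $0\cdot\infty=0$,
\begin{equation}\label{mom4}
\E\Big(\int f\,\dif L\Big)^4=3\Big(\int f^2\Big)^2+m_4\int f^4 .
\end{equation}
Together with Lemma~\ref{lemg}, this gives the equivalence in \eqref{four}.

We use the Stein identity for infinitely divisible laws; see \cite{AH19} for the scalar case. If $\E|\X|^4<\infty$ and $f$ is smooth with $|\nabla f(x)|=O(1+|x|^2)$, then
\begin{equation}\label{stein}
\E[\X f(\X)]=\Sigma\,\E\nabla f(\X)+\int y\,\E[f(\X+y)-f(\X)]\,M(\dif y).
\end{equation}
For $f=e^{i\ip\xi\cdot}$ this follows by differentiating \eqref{LK}. Fourier inversion gives it for $f\in C_c^\infty$. A cutoff and dominated convergence give the general case, the integrand being $O(|y|^2+|y|^4)$.

For a function $\Delta$ of bounded variation let $\widehat\Delta(t)=\int e^{itx}\dif\Delta(x)$. Ess\'een's smoothing inequality \cite[Chapter V]{Pet75} states that if $F$ is a distribution function and $F_0$ is differentiable, of bounded variation, with $F_0(-\infty)=0$ and $F_0(\infty)=1$, then for $T>0$,
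\begin{equation}\label{esseen}
\sup|F-F_0|\le C\int_{-T}^T\frac{|\widehat F(t)-\widehat F_0(t)|}{|t|}\dif t+\frac{C\sup|F_0'|}{T}.
\end{equation}
In the other direction, if $\psi\in C_c^\infty(\R)$, then Fubini's theorem and integration by parts give
\begin{equation}\label{converse}
\Big|\int\widehat\Delta(t)\psi(t)\,\dif t\Big|\le C_\psi\sup|\Delta| .
\end{equation}

Since $\rho_0$ is the covariance of the Gaussian model, \cite[Theorem 2.3]{CKM03} gives
\begin{equation}\label{rho}
\rho_0(t)\sim H(2H-1)\theta^{-2}t^{2H-2}\qquad(t\to\infty,\ H\ne\tfrac12).
\end{equation}
For $H=\frac12$ we have $\rho_0(t)=ae^{-\theta|t|}$.

From now on $\Phi$ is the distribution function of $N(0,\sigma_B^2)$, and $\kappa=\frac{2H+1}{4Ha}$. The following lemma is a two-sided, second order form of the delta method bound of \cite{CZ21,SV18,TLYYC}. It is proved in the Appendix.

\begin{lemma}\label{lemdelta}
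Let $B\ge0$ be a random variable and $\hat\theta=\theta(B/a)^{-1/(2H)}$. Then, uniformly in $B$,
\[
d_{Kol}\big(\sqrt n(\hat\theta-\theta),\cN\big)=\sup_x\Big|P\big(\sqrt n(B-a)\le x\big)-\Phi(x)+\frac{\kappa x^2}{\sqrt n}\Phi'(x)\Big|+O(n^{-1}).
\]
\end{lemma}

\section{Proof of Theorem~\ref{th1}}\label{sec3}

Let $q=e^{-\theta h}$, $g_j(s)=g(jh-s)-q^jg(-s)$ and $\bg=(g_1,\dots,g_n)$. Then
\[
\X:=(X_h,\dots,X_{nh})=\int\bg\,\dif L,
\]
and $\Sigma,M,R$ refer to this vector. Put
\[
B_n=\frac{|\X|^2}n,\qquad W_n=\sqrt n\,(B_n-\E B_n),\qquad \beta_n=n(\E B_n-a).
\]
The tails enter through
\[
F_n(z)=z^4\wedge\frac{z^6}{\sqrt n},\qquad \ell_n=\int_0^1\!\!\int_\R F_n(xu^\alpha)\,\nu(\dif x)\,\dif u .
\]
By dominated convergence $\delta_n\to0$, and by Lemma~\ref{lemF},
\begin{equation}\label{delta2}
\delta_n\asymp\eps_n+m_3^2n^{2H-\frac32}+\ell_n .
\end{equation}

We begin with the mean. The inequality below says that the effect of the initial condition cannot cancel the convexity bias of $\hat\theta_n$.

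\begin{proposition}\label{promean}
The sequence $\beta_n$ has a finite limit $\beta_\infty$. If $H\ge\frac14$, then $\beta_\infty<\kappa\sigma_B^2$.
\end{proposition}

\begin{proof}
Let $\beta(t)=\E X_t^2-a=ae^{-2\theta t}-2e^{-\theta t}\rho_0(t)$. Then $\beta_n=\sum_{j\le n}\beta(jh)$ converges. We have the known formula
\[
\E X_t^2=H\int_0^tz^{2H-1}\big(e^{-\theta z}+e^{-\theta(2t-z)}\big)\dif z .
\]
For $H>\frac12$ it follows from $\E X_t^2=H(2H-1)\int_0^t\int_0^te^{-\theta(u+v)}|u-v|^{2H-2}\dif u\,\dif v$ by setting $z=|u-v|$ and integrating by parts. It extends to all $H\in(0,1)$ since both sides are analytic in $H$. As $a=H\int_0^\infty z^{2H-1}e^{-\theta z}\dif z$,
\[
\beta(t)=He^{-\theta t}\Big(\int_0^t(t-u)^{2H-1}e^{-\theta u}\dif u-\int_0^\infty(t+u)^{2H-1}e^{-\theta u}\dif u\Big).
\]
This is negative if $H\ge\frac12$, and then there is nothing more to prove.

Let $\frac14\le H<\frac12$. The same formula gives $\beta'(t)<2Ht^{2H-1}e^{-\theta t}$ and $\int_0^\infty\beta(t)\dif t=\frac{a(1-4H)}{2\theta}\le0$. Therefore
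\[
\beta_\infty=\frac1h\int_0^\infty\beta(t)\dif t+\sum_{j\ge1}\int_{(j-1)h}^{jh}\frac{t-(j-1)h}{h}\beta'(t)\dif t
<\int_0^\infty2Ht^{2H-1}e^{-\theta t}\dif t=2a .
\]
Finally $\sigma_B^2\ge2a^2$, so $\kappa\sigma_B^2\ge a(1+\frac1{2H})\ge2a$.
\end{proof}

\subsection{The second moment and the L\'evy measure of the sample}

Put $\gamma_n=2\sum_{j\in\Z}\rho_0^2(jh)(1\wedge\frac{|j|}n)$ and $e_n=\sum_{j=1}^nj^{2H-2}$. By \eqref{rho} and direct summation,
\begin{equation}\label{gamma}
\gamma_n\asymp n^{4H-3}\ \ (H>\tfrac12),\qquad \gamma_n=O(n^{-1})\ \ (H\le\tfrac12),\qquad e_n^2\le Cn\eps_n .
\end{equation}
The next lemma involves only covariances and does not need \eqref{four}. Similar estimates are in \cite[Section 3]{TLYYC}.

\begin{lemma}\label{lemR}
We have $|R_{jl}|\le C(1+|j-l|)^{2H-2}$ and
\[
\frac2n\tr R^2=2\sum_{j\in\Z}\rho_0^2(jh)-\gamma_n+O(n^{-\frac12}),\qquad
\|R\|^2\le Cn\eps_n,\qquad
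\frac{\tr R^3}{n^{3/2}}\le C\big(n^{-\frac12}+\eps_n^{5/4}\big).
\]
\end{lemma}

\begin{proof}
We have $R_{jl}=\rho_0((j-l)h)-q^j\rho_0(lh)-q^l\rho_0(jh)+aq^{j+l}$. The last three terms are $O(((1+j)(1+l))^{2H-2})$, which gives the bound on the entries. They also form a matrix of bounded Hilbert--Schmidt norm. The first term forms a matrix of squared Hilbert--Schmidt norm $n\sum_j\rho_0^2(jh)(1-|j|/n)_+$. This gives the formula for $\tr R^2$. Bounding row sums gives $\|R\|\le Ce_n$.

By Young's convolution inequality, $\tr R^3\le Cn(\sum_{j\le n}j^{3H-3})^2$. Hence $n^{-3/2}\tr R^3$ is $O(n^{-1/2})$ if $H<\frac23$, and $O(\eps_n^{3/2}\log^2n)$ if $H\ge\frac23$.
\end{proof}

A convenient measure of the size of a jump $y\in\R^n$ is the norm $[y]=(\sum_j|y_j|^{4/3})^{3/4}$. Note that $|y|\le[y]$. For $l\in\Z$ let
\[
I_l=((l-1)h,lh),\qquad b_l=(1+|l|)^{\alpha-1},\qquad \lambda_l=\Big(\sum_{j=1}^nb_{j-l}^{4/3}\Big)^{3/4},
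\]
and define the $h$-periodic function $w(s)=1+|g(lh-s)|$, $s\in I_l$. Since $\alpha<\frac14$, the sequence $b$ belongs to $\ell^p(\Z)$ for some $p\in(1,\frac43)$. Hence
\begin{equation}\label{lambda}
\lambda_l\le C,\qquad \sum_{l\in\Z}\lambda_l^{4/3}\le Cn,\qquad \sum_{l\le0}\lambda_l^{4/3}=\sum_{j=1}^n\sum_{l\ge j}b_l^{4/3}=o(n).
\end{equation}
Lemma~\ref{lemg} and the inequality $q^jb_l\le Cb_jb_l\le Cb_{j-l}$ give
\begin{equation}\label{envelope}
|g_j(s)|\le Cw(s)b_{j-l},\qquad[\bg(s)]\le Cw(s)\lambda_l\qquad(s\in I_l).
\end{equation}

\begin{lemma}\label{lemM}
Let $\nu\ne0$. For all $y\in\R^n$,
\begin{equation}\label{L4}
\int\ip y{\bg(s)}^2\dif s\le C[y]^2,\qquad\int\ip y{\bg(s)}^4\dif s\le C[y]^4,\qquad\|\ip y\X\|_4\le C[y].
\end{equation}
Moreover,
\begin{equation}\label{Mbounds}
\int([y]^2+[y]^4)M(\dif y)\le Cn,\qquad
cn\ell_n\le\int F_n(|y|)M(\dif y)\le\int F_n([y])M(\dif y)\le Cn\ell_n .
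\end{equation}
\end{lemma}

\begin{proof}
Since $H>\frac14$, we have $\int_0^hw^4<\infty$. For $s\in I_l$, $|\ip y{\bg(s)}|\le Cw(s)\sum_j|y_j|b_{j-l}$. By Young's inequality $\ell^{4/3}*\ell^{4/3}\subset\ell^2$, the last sum has $\ell^2$ norm at most $C[y]$ as a sequence in $l$. The same is then true of its $\ell^4$ norm. With \eqref{mom4}, this proves \eqref{L4}.

The first bound in \eqref{Mbounds} follows from \eqref{lambda} and \eqref{envelope}. For $s\in I_l$ we have $F_n(x[\bg(s)])\le C\lambda_l^4F_n(xw(s))$, and also $|\bg(s)|\ge|g(lh-s)|$ if $1\le l\le n$. The remaining bounds now follow from Lemma~\ref{lemF}.
\end{proof}

Define
\[
\sigma_n^2=\frac1n\Big(2\tr R^2+\int|y|^4M(\dif y)\Big),\qquad v=\int y|y|^2M(\dif y),\qquad s_n=n^{-3/2}|v|^2 .
\]
The first quantity is the variance of $W_n$. The last one measures the effect of skewness.

\begin{proposition}\label{provar}
We have $\sigma_n^2=\sigma_B^2-\gamma_n+O(n^{-1/2})$. If $H\le\frac12$, then $s_n=O(n^{-1/2})$. If $H>\frac12$, then
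\begin{equation}\label{sn}
s_n=m_3^2\Big(\frac{a^2c_H^2h^{2H-3}}{2H\theta^2}+o(1)\Big)n^{2H-\frac32}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lemR} we may assume $\nu\ne0$. Let $k_n(s)=|\bg(s)|^2$ and $k(s)=\sum_{j\in\Z}g^2(jh-s)$. The function $k$ is $h$-periodic, with $k\le Cw^2$ and $\int_0^hk=a$. Let $s\in I_l$. If $l>n$, then $k_n(s)=0$. If $l\le0$, then $k_n(s)\le Cw^2(s)(1+|l|)^{2\alpha-1}$ by \eqref{envelope}. If $1\le l\le n$, then
\[
0\le k(s)-k_n(s)=\sum_{j>n}g^2(jh-s)\le C(1+n-l)^{2\alpha-1}.
\]
Since $2\alpha-1<-\frac12$, the functions $k_n-k\mathbf 1_{(0,nh)}$ are bounded in $L^2(\R)$. Consequently
\[
\int|y|^4M(\dif y)=m_4\int k_n^2=nm_4\int_0^hk^2+O(\sqrt n),
\]
and Lemma~\ref{lemR} gives the first assertion.

Since $\int g_j^2\le4a$, we also have, uniformly in $j\le n$,
\[
v_j=m_3\int g_jk_n=m_3\Big(\int_0^{jh}g(u)k(-u)\,\dif u+O(1)\Big).
\]
If $\alpha\le0$, then $\int_0^\infty|g(u)|k(-u)\dif u<\infty$ by Lemma~\ref{lemg}, so $|v|^2\le Cn$. If $\alpha>0$, the integral over $I_l$ is asymptotic to $ac_H\alpha\theta^{-1}(lh)^{\alpha-1}$ as $l\to\infty$. The integral over $(0,jh)$ is then asymptotic to $ac_H\theta^{-1}h^{\alpha-1}j^\alpha$. Squaring and summing gives \eqref{sn}.
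\end{proof}

In view of \eqref{delta2} and \eqref{gamma}, we conclude that
\begin{equation}\label{delta3}
\delta_n\asymp n^{-1/2}+\gamma_n+s_n+\ell_n .
\end{equation}

\subsection{The characteristic function of the random variable $W_n$}

The first step is a decay estimate which is uniform over all linear perturbations of $|\X|^2$.

\begin{proposition}\label{prodecay}
Let $\X'$ have the law \eqref{LK} with $(\Sigma/4,M/4)$ in place of $(\Sigma,M)$. There is $\tau_0\in(0,1]$ such that for every $m\ge1$ and all large $n$,
\[
\sup_{\xi\in\R^n}\big|\E\exp\big(i\tau|\X'|^2+i\ip\xi{\X'}\big)\big|\le C_m(1+n\tau^2)^{-m},\qquad|\tau|\le\tau_0 .
\]
\end{proposition}

\begin{proof}
Suppose first that $\nu=0$, and let $\mu_j$ be the eigenvalues of $R/4$. By diagonalization, the left side is at most $\prod_j(1+4\tau^2\mu_j^2)^{-1/4}$. By Lemma~\ref{lemR}, $S:=\sum\mu_j^2\ge cn$ and $\max\mu_j^2\le S/(4m)$ for large $n$. Concavity gives
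\[
\log(1+4\tau^2\mu_j^2)\ge\frac{4m\mu_j^2}S\log\Big(1+\frac{\tau^2S}m\Big).
\]
So the product is at most $(1+\tau^2S/m)^{-m}$. From now on $\nu\ne0$.

\emph{Step 1: removing the singularities of the kernel.} Let $K(s,r)=\ip{\bg(s)}{\bg(r)}$ and $\cS=\{s\in(0,nh):w(s)\le A_1\}$. We have $\iint K^2=\tr R^2\ge cn$, and $\int K^2(s,r)\dif r\le C[\bg(s)]^2$ by \eqref{L4}. By \eqref{lambda} and \eqref{envelope},
\[
\int_{\R\setminus\cS}[\bg(s)]^2\dif s\le o(n)+Cn\int_0^hw^2\mathbf 1_{\{w>A_1\}} .
\]
We may therefore fix $A_1$ so that for large $n$,
\begin{equation}\label{K1}
\iint_{\cS\times\cS}K^2\ge cn .
\end{equation}
If $s\in\cS\cap I_l$ and $r\in\cS\cap I_{l'}$, then $|K(s,r)|\le C(b*b)_{l-l'}$. As $b\in\ell^p$ with $p<\frac43$, Young's inequality gives $b*b\in\ell^{p'}$ for some $p'<2$. By H\"older's inequality there is $\eta>0$ with
\begin{equation}\label{K2}
\sup_{r\in\cS}\int_\cS|K(s,r)|\,\dif s\le Cn^{\frac12-\eta}.
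\end{equation}

\emph{Step 2: symmetrization.} Let $\nu_0\neq0$ be the restriction of $\nu/8$ to a compact subset of $\R\setminus\{0\}$. Let $V_1,V_2,V_3$ be independent copies of $\sum x\,\bg(s)$, the sum running over the points $(s,x)$ of a Poisson process with intensity $\mathbf 1_\cS(s)\dif s\,\nu_0(\dif x)$. The L\'evy measure of $V_1+V_2$ is at most $M/4$. Hence $\X'$ is distributed as $V_1+V_2$ plus an independent vector. Conditioning on that vector only changes $\xi$ and a unimodular factor, so it suffices to treat $V_1+V_2$.

Put $U(s)=\ip{\bg(s)}{V_2-V_3}$. By the Cauchy--Schwarz inequality,
\begin{align}
\big|\E e^{i\tau|V_1+V_2|^2+i\ip\xi{V_1+V_2}}\big|^2
&\le\E\big|\E\big[e^{i\tau|V_2|^2+i\ip{\xi+2\tau V_1}{V_2}}\,\big|\,V_1\big]\big|^2\notag\\
&\le\E\big|\E\big[e^{2i\tau\ip{V_1}{V_2-V_3}}\,\big|\,V_2,V_3\big]\big|\notag\\
&=\E\exp\Big(-\int_\cS\int\big(1-\cos(2\tau xU(s))\big)\nu_0(\dif x)\,\dif s\Big).\label{sym}
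\end{align}

\emph{Step 3: a lower bound for the exponent.} The variable $U(s)$ is symmetric, and its cumulant of order $j\in\{2,4\}$ is $2\int x^j\nu_0(\dif x)\int_\cS K^j(s,r)\dif r$. By \eqref{K1} and \eqref{L4}, there is $c_1>0$ such that $\int_\cS\E U^2(s)\dif s\ge2c_1n$, and $\E U^4(s)\le C$ on $\cS$. Take a Lipschitz function $\chi$ with $0\le\chi(u)\le u^2$, equal to $u^2$ for $|u|\le A_2$ and to $0$ for $|u|\ge2A_2$. Let $\Xi=\int_\cS\chi(U(s))\dif s$. For a large fixed $A_2$,
\[
\E\Xi\ge2c_1n-CnA_2^{-2}\ge c_1n .
\]

The variable $\Xi$ is a function of $n$ independent blocks, the $l$-th block consisting of the points defining $V_2$ and $V_3$ whose time lies in $I_l$. Replace one block by an independent copy. By \eqref{K2}, $\Xi$ changes by at most $CNn^{1/2-\eta}$, where $N$ is the total number of points in the old and new blocks. This $N$ is a Poisson variable with bounded mean. So for each $r\ge2$ the martingale differences of $\Xi$ have $L^r$ norm at most $C_rn^{1/2-\eta}$. Burkholder's and Minkowski's inequalities give $\|\Xi-\E\Xi\|_r\le C_rn^{1-\eta}$. Taking $r$ large, we get $P(\Xi\le c_1n/2)\le C_mn^{-2m}$.

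Choose $\tau_0\le1$ such that $4\tau_0A_2|x|\le1$ on the support of $\nu_0$. Since $1-\cos z\ge z^2/4$ for $|z|\le1$, the double integral in \eqref{sym} is at least $c\tau^2\Xi$ for $|\tau|\le\tau_0$. Hence \eqref{sym} is at most $e^{-cn\tau^2}+C_mn^{-2m}\le C_m(1+n\tau^2)^{-2m}$.
\end{proof}

In the rest of this section,
\[
\tau=\frac t{\sqrt n},\qquad\Et[\,\cdot\,]=\E[\,\cdot\;e^{itW_n}],\qquad\phi_n(t)=\Et[1].
\]
We write $O_*(u)$ for a quantity which, for each $m$ and all large $n$, is bounded by $C_mu(1+|t|)^{-m}$ on $|t|\le\tau_0\sqrt n$. This symbol absorbs powers of $t$.

\begin{lemma}\label{lemsplit}
Let $P,P_1,P_2,P_3,Q$ be real affine functions of $\X$, and let $p_1,p_2,p_3\in[1,\infty]$ satisfy $\sum1/p_j=1$. Uniformly in these functions,
\begin{equation}\label{w0}
\Et[P_1P_2P_3e^{iQ}]=O_*\big(\|P_1\|_{p_1}\|P_2\|_{p_2}\|P_3\|_{p_3}\big).
\end{equation}
In particular $\phi_n(t)=O_*(1)$. With $u=\|Q\|_4/\sqrt n$, we also have
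\begin{equation}\label{w1}
\Et[P(e^{i\tau Q}-1)]=O_*\big(\|P\|_2(1\wedge u)\big),\qquad
\Et[P\,\omega(\tau Q)]=t\,O_*\big(\|P\|_2(u\wedge u^2)\big).
\end{equation}
\end{lemma}

\begin{proof}
Realize $\X$ as a sum of four independent copies $\X^1,\dots,\X^4$ of $\X'$. Then $P_j=\sum_{l=1}^4P_j^l$, where $P_j^l=\E[P_j\mid\X^l]-\frac34\E P_j$ and $\|P_j^l\|_{p_j}\le2\|P_j\|_{p_j}$. Expand $P_1P_2P_3$ into $64$ products. Each product is free of at least one $\X^l$. Integrate first over this $\X^l$, using Proposition~\ref{prodecay}, and then apply H\"older's inequality. This proves \eqref{w0}. For \eqref{w1}, combine \eqref{w0} with
\[
e^{ix}-1=ix\int_0^1e^{irx}\dif r,\qquad
\omega(x)=ix\int_0^1(e^{irx}-1)\dif r=-x^2\int_0^1(1-r)e^{irx}\dif r .\qedhere
\]
\end{proof}

We can now expand $\phi_n$. Let $\omega_3(x)=\omega(x)+x^2/2$, so that $\omega_3'=i\omega$, and define
\[
\Lambda_n(t)=\frac{\gamma_nt^2}2-is_nt^3+\int\omega_3\Big(\frac{t|y|^2}{\sqrt n}\Big)M(\dif y),\qquad
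r_n=n^{-1/4}\delta_n^{1/2}+\delta_n^{5/4}.
\]
Note that $cn^{-1/2}\le r_n\le C\delta_n$, and that $r_n=o(\delta_n)$ if $\sqrt n\,\delta_n\to\infty$.

\begin{proposition}\label{proexp}
We have
\begin{align}
\phi_n(t)&=e^{-\sigma_B^2t^2/2}+t^2O_*(\delta_n),\label{exp0}\\
\phi_n(t)&=e^{-\sigma_B^2t^2/2}\big(1+\Lambda_n(t)\big)+t^2O_*(r_n).\label{exp1}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: an exact differential equation.} Put $U_y=\ip y\X$ and $D_y=|\X+y|^2-|\X|^2=2U_y+|y|^2$. Let $\xi,\xi'\in\R^n$ and $P=p_0+\ip{\xi'}\X$. Apply \eqref{stein} to $f(x)=(p_0+\ip{\xi'}x)e^{i\tau(|x|^2-\tr R)}$ and use \eqref{cov}. This gives
\[
\Et[\ip\xi\X P]=\ip\xi{R\xi'}\phi_n+2i\tau\Et[\ip{\Sigma\xi}\X P]+\int\ip\xi y\,\Et\big[(P+\ip{\xi'}y)(e^{i\tau D_y}-1)\big]M(\dif y).
\]
Now $e^{i\tau D_y}-1=i\tau D_y+\omega(\tau D_y)$ and $\int\ip\xi yD_yM(\dif y)=2\ip{(R-\Sigma)\xi}\X+\ip\xi v$. Hence
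\begin{equation}\label{ibp1}
\begin{split}
\Et[\ip\xi\X P]={}&\ip\xi{R\xi'}\phi_n+i\tau\Et\big[(2\ip{R\xi}\X+\ip\xi v)P\big]\\
&+\int\ip\xi y\Big(\Et[P\,\omega(\tau D_y)]+\ip{\xi'}y\,\Et[e^{i\tau D_y}-1]\Big)M(\dif y).
\end{split}
\end{equation}
Let $A$ be a symmetric matrix. Take for $\xi$ the $j$-th coordinate vector and $P=(A\X)_j$, and sum over $j$:
\begin{equation}\label{ibp2}
\begin{split}
\Et[\ip\X{A\X}-\tr AR]={}&2i\tau\Et[\ip{R\X}{A\X}]+i\tau\Et[\ip{Av}\X]\\
&+\int\Et[\ip{Ay}\X\,\omega(\tau D_y)]M(\dif y)+\int\ip y{Ay}\,\Et[e^{i\tau D_y}-1]M(\dif y).
\end{split}
\end{equation}
When $A$ is the identity, the left side is $-i\sqrt n\,\phi_n'(t)$. Expanding $e^{i\tau D_y}-1$ in the last integral as before, we obtain
\begin{equation}\label{ode}
\phi_n'(t)=-\sigma_n^2t\,\phi_n(t)-\frac tn(2T_1+3T_2)+\frac i{\sqrt n}T_3,
\end{equation}
where
\[
T_1=\Et[\ip\X{R\X}-\tr R^2],\qquad T_2=\Et[\ip v\X],\qquad T_3=\int\Et[(U_y+|y|^2)\,\omega(\tau D_y)]M(\dif y).
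\]

\emph{Step 2: deterministic bounds.} Lemma~\ref{lemR} and \eqref{delta3} give $\|R\|\le C(n\delta_n)^{1/2}$, $\tr R^3\le Cn^{3/2}r_n$ and $|v|^2\le Cn^{3/2}\delta_n$. Therefore
\begin{equation}\label{det1}
\tr R^4+\ip v{Rv}\le Cn^2\delta_n^{3/2},\qquad\|\ip{Rv}\X\|_2\le\|R\|^{3/2}|v|\le Cn^{3/2}\delta_n^{5/4}.
\end{equation}
Integrals against $M$ vanish if $\nu=0$. Otherwise put $u_y=n^{-1/2}([y]+[y]^2)$ and $\pi_y=u_y\wedge u_y^2$. By \eqref{L4}, $\|2rU_y+|y|^2\|_4\le C\sqrt n\,u_y$ for $r\in[0,1]$. The quantity $u_y^2(1\wedge u_y)$ is at most $Cn^{-3/2}[y]^2$ if $[y]\le1$, and at most $Cn^{-1}F_n([y])$ if $[y]>1$. So \eqref{Mbounds} yields
\begin{equation}\label{det2}
\int\pi_y^2\,M(\dif y)\le\int u_y^2(1\wedge u_y)M(\dif y)\le C\delta_n,\qquad\int[y]^2u_y\,M(\dif y)\le C\sqrt n .
\end{equation}
By the Cauchy--Schwarz inequality these two bounds imply
\begin{equation}\label{det3}
\int[y]\,\pi_y\,M(\dif y)\le Cn^{1/4}\delta_n^{1/2}\le C\sqrt n\,r_n .
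\end{equation}

\emph{Step 3: the term $T_1$.} Use \eqref{ibp2} with $A=R$, and apply Lemma~\ref{lemsplit} to its four terms. The first is $O_*(n^{-1/2}\sum_j\|(R\X)_j\|_2^2)=O_*(n^{-1/2}\tr R^3)$. The second is $O_*(n\delta_n^{5/4})$ by \eqref{det1}. By \eqref{cov}, $\int\ip y{R^3y}M(\dif y)\le\tr R^4$, so the third is
\[
O_*\Big(\int\ip y{R^3y}^{1/2}\pi_y\,M(\dif y)\Big)=O_*\big((\delta_n\tr R^4)^{1/2}\big)=O_*(n\delta_n^{5/4}).
\]
The fourth is $O_*(\sqrt n)$, by \eqref{det2} and $\ip y{Ry}\le C[y]^2$. Thus $T_1=O_*(nr_n)$.

\emph{Step 4: the term $T_2$.} By \eqref{ibp1} with $P=1$ and $\xi=v$,
\[
T_2=i\tau|v|^2\phi_n+2i\tau\Et[\ip{Rv}\X]+\int\ip vy\,\Et[\omega(\tau D_y)]M(\dif y).
\]
The second term was estimated in Step 3. The integral is $O_*((\ip v{Rv}\delta_n)^{1/2})$, by \eqref{cov}, \eqref{det2} and the Cauchy--Schwarz inequality. Hence $T_2=ints_n\phi_n+O_*(nr_n)$.

\emph{Step 5: the term $T_3$.} We have
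\[
(U_y+|y|^2)\,\omega(\tau D_y)-|y|^2\omega(\tau|y|^2)
=U_y\,\omega(\tau D_y)+2i\tau|y|^2U_y\int_0^1\big(e^{i\tau(2rU_y+|y|^2)}-1\big)\dif r .
\]
By \eqref{w1} and $n^{-1/2}|y|^2\le u_y$, applying $\Et$ to the right side gives $t\,O_*([y]\pi_y)$. Then \eqref{det3} shows that
\[
T_3=\phi_n\int|y|^2\omega(\tau|y|^2)M(\dif y)+t\,O_*(\sqrt n\,r_n).
\]

\emph{Step 6: solving the equation.} Insert Steps 3--5 and Proposition~\ref{provar} into \eqref{ode}:
\begin{equation}\label{ode2}
f_n(t):=\phi_n'(t)+\sigma_B^2t\,\phi_n(t)=\Lambda_n'(t)\phi_n(t)+t\,O_*(r_n).
\end{equation}
Since $\phi_n(0)=1$,
\[
\phi_n(t)-e^{-\sigma_B^2t^2/2}=\int_0^te^{-\sigma_B^2(t^2-s^2)/2}f_n(s)\,\dif s .
\]
Splitting the integral at $t/2$ shows that a term $t\,O_*(u)$ in $f_n(t)$ contributes $t^2O_*(u)$. By \eqref{Mbounds} and \eqref{delta3}, $|\Lambda_n'(t)|\le C\delta_n|t|(1+|t|)$. Hence $f_n(t)=t\,O_*(\delta_n)$, which proves \eqref{exp0}. Substituting \eqref{exp0} into \eqref{ode2} gives $f_n(t)=\Lambda_n'(t)e^{-\sigma_B^2t^2/2}+t\,O_*(r_n)$, which proves \eqref{exp1}.
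\end{proof}

\subsection{Berry--Ess\'een type upper and lower bounds for the moment estimator}

\begin{proof}[Proof of Theorem~\ref{th1}]
With $p_y=|y|^2/\sqrt n$, define the leading term
\[
\cL_n(x)=-\frac{\gamma_n}2\Phi''(x)-s_n\Phi'''(x)+\int\Big(\Phi(x-p_y)-\Phi(x)+p_y\Phi'(x)-\frac{p_y^2}2\Phi''(x)\Big)M(\dif y).
\]
We have $p_y^2\wedge p_y^3=F_n(|y|)/n$. So by Taylor's formula and \eqref{Mbounds}, the quantities $\sup|\cL_n|$, $\sup|\cL_n'|$ and $\int|\cL_n'|$ are $O(\delta_n)$. Also $\cL_n(\pm\infty)=0$ and $\widehat\cL_n(t)=\Lambda_n(t)e^{-\sigma_B^2t^2/2}$. By \eqref{exp1} and \eqref{esseen} with $T=\tau_0\sqrt n$,
\[
\sup_x|P(W_n\le x)-\Phi(x)-\cL_n(x)|\le Cr_n .
\]
Now $\sqrt n(B_n-a)=W_n+\beta_n/\sqrt n$ with $\beta_n$ bounded. Lemma~\ref{lemdelta} therefore gives
\begin{equation}\label{leading}
d_n=\sup|\cL_n|+O(r_n).
\end{equation}
This proves the upper bound.

Each term of $\sqrt n\,\delta_n=n^{4H-5/2}+m_3^2n^{2H-1}+\E[Y_0^4(\sqrt n\wedge Y_0^2)]$ is monotone in $n$. So for the lower bound there are only two cases.

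\emph{Case 1: $\sqrt n\,\delta_n\to\infty$.} For $x\ge0$,
\[
\operatorname{Re}\omega_3(x)-\operatorname{Im}\omega_3(x)=\big(\cos x-1+\tfrac{x^2}2\big)+(x-\sin x)\ge c\,(x^2\wedge x^3).
\]
Thus the three parts of $\Lambda_n$ cannot cancel: by \eqref{Mbounds},
\[
\operatorname{Re}\Lambda_n(t)-\operatorname{Im}\Lambda_n(t)\ge c\,(\gamma_n+s_n+\ell_n),\qquad t\in[1,2].
\]
Apply \eqref{converse} with a nonzero $\psi\ge0$ supported in $[1,2]$. With \eqref{delta3}, we get $\sup|\cL_n|\ge c\delta_n$ for large $n$. Since $r_n=o(\delta_n)$, the lower bound follows from \eqref{leading}.

\emph{Case 2: $\delta_n=O(n^{-1/2})$.} Let
\[
\Delta_n(x)=P\big(W_n+\beta_n/\sqrt n\le x\big)-\Phi(x)+\kappa n^{-1/2}x^2\Phi'(x).
\]
By \eqref{exp0}, uniformly in $|t|\le1$ and large $n$,
\[
\widehat\Delta_n(t)=e^{it\beta_n/\sqrt n}\phi_n(t)-e^{-\sigma_B^2t^2/2}-\frac{i\kappa t}{\sqrt n}\int e^{itx}x^2\Phi'(x)\dif x
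=\frac{it(\beta_n-\kappa\sigma_B^2)+O(t^2)}{\sqrt n}.
\]
Since $H\ge\frac14$, Proposition~\ref{promean} provides $t_0>0$ such that $\operatorname{Im}\widehat\Delta_n\le-cn^{-1/2}$ on $[t_0,2t_0]$ for all large $n$. By \eqref{converse}, $\sup|\Delta_n|\ge cn^{-1/2}$. Lemma~\ref{lemdelta} gives $d_n=\sup|\Delta_n|+O(n^{-1})\ge c\delta_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{th1} and \eqref{delta2}, $d_n\asymp\eps_n+m_3^2n^{2H-3/2}+\ell_n$.

(i) If $\E L_1^6<\infty$, then \eqref{doubling} gives $\ell_n\asymp\int_0^1F_n(u^\alpha)\dif u$. This is of order $n^{-1/2}$ if $H>\frac13$. If $H\le\frac13$, it equals
\[
\int_0^{u_n}u^{4\alpha}\dif u+n^{-1/2}\int_{u_n}^1u^{6\alpha}\dif u,\qquad u_n=n^{1/(4\alpha)}.
\]
This is of order $n^{-1/2}\log n$ for $H=\frac13$, and of order $n^{-(4H-1)/(2-4H)}$ for $H<\frac13$. The table follows. In its last case $\gamma_n+\ell_n+r_n=o(s_n)$, so \eqref{leading} gives $d_n\sim s_n\sup|\Phi'''|=s_n/(\sigma_B^3\sqrt{2\pi})$. Now \eqref{skewconst} follows from \eqref{sn}.

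(ii) We have $m_3^2n^{2H-3/2}=O(\eps_n)$ if and only if $H\le\frac12$ or $m_3=0$. It remains to decide when $\ell_n=O(\eps_n)$. The sequence $\sqrt n\,\ell_n$ increases to $\int x^6\nu(\dif x)\int_0^1u^{6\alpha}\dif u$, which settles the case $H\le\frac58$. Let $H>\frac58$, $r=n^{1/4}$ and $T(u)=\int_{|x|>u}x^4\nu(\dif x)$. Then
\[
\ell_n\asymp\int F_n\,\dif\nu=2r^{-2}\int_0^ruT(u)\,\dif u\ge T(r),\qquad\eps_n=r^{16H-12}.
\]
As $16H-12>-2$, we have $\ell_n=O(\eps_n)$ if and only if $T(r)=O(r^{16H-12})$.
\end{proof}

\section{Proof of Theorem~\ref{th2} and Theorem~\ref{th3}}\label{sec4}

\begin{proof}[Proof of Theorem~\ref{th2}]
We keep the notation $K,k_n,k$ of Section~\ref{sec3}. Apply It\^o's formula to the square integrable martingale $\X(s)=\int_{-\infty}^s\bg\,\dif L$. This gives $|\X|^2=J_n'+J_n+\tr\Sigma$, where
\[
J_n'=2\int\ip{\X(s-)}{\bg(s)}\,\dif L_s,\qquad J_n=\sum_sk_n(s)(L_s-L_{s-})^2 .
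\]
By the It\^o isometry and Lemma~\ref{lemR}, $\E(J_n')^2=2\iint K^2=2\tr R^2\le Cn$.

For $s=lh-u$ with $1\le l\le n$ and $0<u<h$, we have $g^2(u)\le k_n(s)\le k(-u)<\infty$. Hence for $t\ne0$,
\begin{align*}
-\log\big|\E e^{itJ_n/\sqrt n}\big|&=\iint\Big(1-\cos\frac{tx^2k_n(s)}{\sqrt n}\Big)\nu(\dif x)\,\dif s\\
&\ge\frac{t^2}4\int_0^h\!\!\int x^4g^4(u)\mathbf 1_{\{|t|x^2k(-u)\le\sqrt n\}}\nu(\dif x)\,\dif u .
\end{align*}
The last double integral increases to $m_4\int_0^hg^4$, which is infinite by \eqref{mom4} and Lemma~\ref{lemg}. So the characteristic function of $J_n/\sqrt n$ tends to zero at every $t\neq0$.

Ess\'een's concentration inequality \cite[Chapter III]{Pet75} states that $\sup_xP(|\xi-x|\le A)\le CA\int_{|t|\le1/A}|\E e^{it\xi}|\dif t$ for any random variable $\xi$ and any $A>0$. Hence $\sup_xP(|J_n/\sqrt n-x|\le A)\to0$. Since $J_n'/\sqrt n$ is tight, $\sqrt n|B_n-a|\to\infty$ in probability. Finally $B_n=a(\hat\theta_n/\theta)^{-2H}$, so $\sqrt n|\hat\theta_n-\theta|\le A$ implies $\sqrt n|B_n-a|\le CA$ for large $n$. The theorem follows.
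\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
The solution of \eqref{ou2} is $Z_t=G_t-\theta\int_0^te^{-\theta(t-s)}G_s\dif s$. By Fubini's theorem, the covariance matrix of $(Z_h,\dots,Z_{nh})$ is $\tilde R=R+\Theta$, where
\begin{equation}\label{Theta}
\Theta_{jl}=\int_0^{jh}\!\!\int_0^{lh}e^{-\theta(jh-u)-\theta(lh-v)}\Psi(u,v)\,\dif v\,\dif u,\qquad|\Theta_{jl}|\le C(jl)^{H-1}.
\end{equation}
Thus $|\tr\Theta|\le Ce_n$ and $\tr\Theta^2\le Ce_n^2$. By Lemma~\ref{lemR},
\[
|\tr R\Theta|\le C\sum_{j,l=1}^n(1+|j-l|)^{2H-2}\big(j^{2H-2}+l^{2H-2}\big)\le Ce_n^2 .
\]
Now use \eqref{gamma}, Lemma~\ref{lemR} and the triangle inequality for the Schatten $3$-norm. We obtain
\[
\frac2n\tr\tilde R^2=\sigma_B^2+O(\eps_n),\qquad\tr\tilde R^3\le4\tr R^3+4(\tr\Theta^2)^{3/2}\le Cn^{3/2}\eps_n .
\]

The variable $\widetilde W_n=n^{-1/2}\sum_j(Z_{jh}^2-\E Z_{jh}^2)$ has the law of $n^{-1/2}\sum_j\mu_j(\xi_j^2-1)$, where $\mu_j\geq0$ are the eigenvalues of $\tilde R$ and $\xi_j$ are independent standard normal variables. The classical Berry--Ess\'een theorem bounds its Kolmogorov distance from the centered normal law of the same variance by $C\tr\tilde R^3/(\tr\tilde R^2)^{3/2}$. Therefore $\sup_x|P(\widetilde W_n\le x)-\Phi(x)|\le C\eps_n$.

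Let $\tilde\beta_n=\sum_{j\le n}(\E Z_{jh}^2-a)=\beta_n+\tr\Theta=O(n^{2H-1})$. By Lemma~\ref{lemdelta},
\[
d_{Kol}\big(\sqrt n(\tilde\theta_n-\theta),\cN\big)=\sup_x\big|\Phi(x-\tilde\beta_n/\sqrt n)-\Phi(x)\big|+O(\eps_n).
\]
Since $\tilde\beta_n^2/n=O(\eps_n)$, Taylor's formula gives \eqref{gen}.

For the sub-fractional Brownian motion, the part of the integral $\Theta_{jj}$ in \eqref{Theta} where $u\wedge v<jh/2$ is exponentially small. Dominated convergence on the remaining part gives $\Theta_{jj}\sim-H(2H-1)\theta^{-2}(2jh)^{2H-2}$. Hence $\tilde\beta_n\sim-H\theta^{-2}(2h)^{2H-2}n^{2H-1}$. As $\eps_n=o(n^{2H-3/2})$, this proves \eqref{sub}.
\end{proof}

\section{Appendix}

\begin{lemma}\label{lemg}
The kernel $g$ is continuous on $(0,\infty)$, and $g(u)\sim c_Hu^\alpha$ as $u\downarrow0$. If $\alpha\ne0$, then $g(u)\sim c_H\alpha\theta^{-1}u^{\alpha-1}$ as $u\to\infty$. If $\alpha=0$, then $g(u)=e^{-\theta u}$ for $u>0$. The process $Y_t-e^{-\theta t}Y_0$ solves \eqref{fou}.
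\end{lemma}

\begin{proof}
Continuity, the behavior at zero and the case $\alpha=0$ are clear from \eqref{Y}. For large $u$ write
\[
c_H^{-1}g(u)=u^\alpha e^{-\theta u}+\theta\int_0^ue^{-\theta r}\big(u^\alpha-(u-r)^\alpha\big)\dif r .
\]
The first term and the part $r>u/2$ of the integral are exponentially small. For $r\le u/2$, the quantity $u^{1-\alpha}(u^\alpha-(u-r)^\alpha)$ is $O(r)$ and tends to $\alpha r$, so dominated convergence applies. Finally, $g(u)+\theta\int_0^ug=c_Hu_+^\alpha$. Hence $Y_t-Y_0+\theta\int_0^tY_s\dif s=L_t^H$, and the last assertion follows.
\end{proof}

\begin{lemma}\label{lemF}
Assume \eqref{four}. Then
\[
\int_0^h\!\!\int F_n(xg(u))\,\nu(\dif x)\dif u\asymp\int_0^h\!\!\int F_n\big(x(1+|g(u)|)\big)\nu(\dif x)\dif u\asymp\ell_n,
\qquad\E F_n(Y_0)\asymp n^{-1/2}+\ell_n .
\]
\end{lemma}

\begin{proof}
The function $F_n$ is increasing in $|z|$, and
\begin{equation}\label{doubling}
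(\lambda^4\wedge\lambda^6)F_n(z)\le F_n(\lambda z)\le(\lambda^4\vee\lambda^6)F_n(z).
\end{equation}
By scaling, replacing $(0,1)$ by any fixed interval $(0,T)$ in the definition of $\ell_n$ does not change its order. Restricting to $u\in(\frac12,1)$ shows that $\int F_n\dif\nu\le C\ell_n$. Since $|g(u)|\le Cu^\alpha$ on $(0,h]$ and $g(u)\ge cu^\alpha$ near zero, the first assertion follows.

Let $\Pi$ be the L\'evy measure of $Y_0$. As $g$ is bounded and square integrable on $(h,\infty)$, we also get
\[
\int F_n\,\dif\Pi=\int_0^\infty\!\!\int F_n(xg(u))\,\nu(\dif x)\dif u\asymp\ell_n .
\]
Separate the jumps larger than one by writing $Y_0=Y'+\zeta_1+\dots+\zeta_N$. Here $N$ is Poisson, the sum has L\'evy measure $\Pi|_{\{|z|>1\}}$, and $Y'$ is independent of the other variables and has all moments. We have
\[
\E F_n(Y')+\int_{|z|\le1}F_n\,\dif\Pi\le Cn^{-1/2},\qquad\E F_n(Y_0)\ge n^{-1/2}\E F_1(Y_0)\geq cn^{-1/2}.
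\]
By \eqref{doubling}, $F_n(Y_0)\le(N+1)^6\big(F_n(Y')+\sum_{j\le N}F_n(\zeta_j)\big)$. Taking expectations gives $\E F_n(Y_0)\le C(n^{-1/2}+\ell_n)$. On $\{N=1\}$ we have $F_n(\zeta_1)\le2^6(F_n(Y_0)+F_n(Y'))$. Taking expectations gives $\ell_n\le C\,\E F_n(Y_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemdelta}]
For $x>-a\sqrt n$ let
\[
z_n(x)=\theta\sqrt n\Big[\Big(1+\frac x{a\sqrt n}\Big)^{-\frac1{2H}}-1\Big],\qquad\bar z_n(x)=-\frac{2Ha}\theta z_n(x).
\]
The map $z_n$ is a decreasing bijection onto $(-\theta\sqrt n,\infty)$. Moreover,
\[
\{\sqrt n(\hat\theta-\theta)\ge z_n(x)\}=\{\sqrt n(B-a)\le x\},\qquad P(\cN\ge z_n(x))=\Phi(\bar z_n(x)).
\]
The arguments $z\le-\theta\sqrt n$ contribute only a Gaussian tail to the Kolmogorov distance. Hence
\[
d_{Kol}\big(\sqrt n(\hat\theta-\theta),\cN\big)=\sup_{x>-a\sqrt n}\big|P(\sqrt n(B-a)\le x)-\Phi(\bar z_n(x))\big|+O(n^{-1}).
\]
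For $|x|\le n^{1/8}$ and large $n$, we have $\bar z_n(x)=x-\kappa x^2/\sqrt n+O(|x|^3/n)$ and $|\bar z_n(x)-x|\le1$. Taylor's formula and the Gaussian decay of $\Phi'$ and $\Phi''$ give, uniformly in this range,
\[
\Phi(\bar z_n(x))=\Phi(x)-\kappa n^{-1/2}x^2\Phi'(x)+O(n^{-1}).
\]
For $|x|>n^{1/8}$ the same holds by the monotonicity of $\bar z_n$, both sides being $\mathbf 1_{\{x>0\}}+O(n^{-1})$. Finally, in the supremum of the lemma the points $x<-a\sqrt n$ contribute $O(n^{-1})$, and $x=-a\sqrt n$ is covered by right continuity.
\end{proof}

\end{document}
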